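\documentclass[11pt,oneside]{amsart}

\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tunif}{t_{\mathrm{unif}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Estimating the size of a graph with two random walks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph inference, intersections of random walks, eigenvalue interlacing}

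\begin{abstract}
Ben-Hamou, Oliveira and Peres proved that random walks from one vertex of an unknown connected graph determine its number of edges $m$, up to a bounded factor, in $O(\trel^{3/4}\sqrt{m/d})$ steps, and also in $O(\tunif+\trel^{5/6}\sqrt n)$ steps. Another $O(\tunif m/n)$ steps determine the number of vertices $n$. Here $d$ is the minimum degree, and $\trel$, $\tunif$ are the relaxation and uniform mixing times. We give a short, self-contained proof. One identity replaces the two second moment computations, and two elementary lemmas replace the theorems on return probabilities that the original argument quotes. The proof also shows that the term $\tunif$ in the second bound can be dropped. We include proofs of matching lower bounds.
\end{abstract}

\maketitle

\section{Introduction}

Why do two random walks reveal the size of a graph of which they may have seen very little? Suppose that we observe lazy random walks started from a vertex $x$ of a finite connected graph $G$. We can recognize a vertex seen before, and we can read degrees. We want to approximate the number of edges $m$ and the number of vertices $n$ in as few steps as possible.

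Ben-Hamou, Oliveira and Peres \cite{BOP} solved this problem by counting intersections of trajectories. Their estimators are easy to describe, but the analysis rests on two substantial results about return probabilities. Our aim is \emph{to prove their theorem from the spectral theorem, Cauchy interlacing and the Cauchy--Schwarz inequality alone}.

\subsection{What we do.}

The model and the standard notation are recalled in Section~\ref{sec:def}. Let $X,Y$ be independent lazy random walks from $x$, and set
\begin{equation}\label{eq:est}
\cJ_t=\sum_{r,s=t}^{2t-1}\frac{\ind_{\{X_r=Y_s\}}}{\deg(X_r)},\qquad
\widehat m_t=\frac{t^2}{2\cJ_t},\qquad
\widehat n_t=\frac{2\widehat m_t}{t}\sum_{s=t}^{2t-1}\frac1{\deg(X_s)},
\end{equation}
with $\widehat m_t=0$ if $\cJ_t=0$. Apart from the choice of time window, these are the estimators of \cite{BOP}. They use at most $4t$ steps and no prior knowledge of $G$. With $d$ the minimum degree, let
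\[
T_1=\trel^{3/4}\sqrt{m/d},\qquad T_2=\trel^{5/6}\sqrt n,\qquad T=T_1\wedge T_2 .
\]

\begin{theorem}\label{thm:main}
Let $G$ be a finite connected graph, $x$ a vertex, and $\eps,\eta\in(0,1)$. For every integer $t\ge 90\,T/(\eta\sqrt\eps)$,
\[
\PP_x\left(\Big|\frac{\widehat m_t}{m}-1\Big|>\eta\right)\le\eps .
\]
If, in addition, $G$ is regular or $t\ge \dfrac{90}{\eta^2\eps}\cdot\dfrac{\trel\, m}{nd}$, then
\[
\PP_x\left(\Big|\frac{\widehat n_t}{n}-1\Big|>\eta\right)\le\eps .
\]
\end{theorem}

Since $\trel\le2\tunif$, the case $\eta=1/2$ contains the main theorem of \cite{BOP}, that is, the three bounds quoted in the abstract. It is slightly stronger: $\tunif+T_2$ becomes $T_2$, and $\tunif m/n$ becomes $\trel m/(nd)$. To make the length of the walks independent of $\eps$, as in \cite{BOP}, take the median of $O(\log(2/\eps))$ independent runs, each with error probability $1/4$.

The work is done in Section~\ref{sec:inter}. We expand $\cJ_t$ in eigenfunctions. In stationarity the terms are orthogonal, so the variance can be read off. Two spectral sums then have to be bounded. For the first, we average a function over neighborhoods and telescope its square along a geodesic. For the second, we delete a random set of vertices and apply interlacing. Theorem~\ref{thm:main} follows in Section~\ref{sec:proof}.

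Sections~\ref{sec:lower} and~\ref{sec:lower-n} are independent of that proof. They show that none of the quantities $T_1$, $T_2$ and $\trel m/n$ can be improved in general. The self-stopping algorithms of \cite{BOP} are separate results, which we do not revisit.

\subsection{Background}

Earlier estimators counted collisions among nearly independent stationary samples, each costing a mixing time; see Katzir et al.~\cite{KLSC} and Kanade et al.~\cite{KMV}. The bounds above come from the use of whole trajectories in \cite{BOP}, and we know of no other proof of them.

That proof treats $T_1$ and $T_2$ with different estimators and different second moment computations. A summation lemma reduces each to return probabilities. For $T_1$ it then quotes the Green's function bound of Oliveira and Peres \cite[Lemma~2]{OP}, which is proved with commute times, network reductions and a stopping argument on level sets. For $T_2$ it quotes the $O(t^{-1/3})$ bound on the average return probability of Lyons and Oveis Gharan \cite[Theorem~5.1]{LO}, which is proved by spectral embedding and which those authors single out as the most sophisticated argument in their paper. Lemmas~\ref{lem:max} and~\ref{lem:avg} below take the place of these two inputs and of the summation lemma.

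Several ingredients are borrowed. The sum $Q$ of Section~\ref{sec:inter} was shown by Peres et al.~\cite{PSSS} to govern intersections of transitive chains, and our bound on $\tunif$ uses the device of their Lemma~3.5. Expanding a kernel in an orthonormal basis is the classical way to handle a degenerate $U$-statistic. The telescoping in Lemma~\ref{lem:max} is the usual proof of Agmon's inequality on the line, and the fact that a vertex has at most three neighbors on a geodesic is a standard tool, used in \cite{OP}. Sobieczky \cite{Sob} applied interlacing to average return probabilities. The trace inequality in Lemma~\ref{lem:avg} appears, for the combinatorial Laplacian, in Benjamini \cite{Ben}, where it gives lower bounds on resistances. What we have not seen elsewhere is the averaging step in Lemma~\ref{lem:max} and the use of a random set in Lemma~\ref{lem:avg}. Each of them removes the need to distinguish small and large degrees.

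The graphs in our lower bounds, and the idea of comparing them with a tree, are adapted from \cite{BOP}. We treat the regular and irregular examples together, and we measure the slowdown of the walks by a first moment computation.

\section{Notation and definitions}\label{sec:def}

Throughout, $G=(V,E)$ is simple and connected, with $n\ge2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We put $a_+=\max\{a,0\}$.

\subsection*{Walks and estimators}

Let $Af(u)=\deg(u)^{-1}\sum_{v\sim u}f(v)$. The lazy random walk has transition matrix $P=(I+A)/2$ and stationary law $\pi(u)=\deg(u)/2m$. Subscripts on $\PP$ and $\EE$ indicate the initial states or laws of independent walks. The \emph{profile} of $K$ trajectories of length $t$ records the degrees of the $Kt$ positions and which of the positions are equal. An \emph{estimator} is a function of the profile of $K$ independent walks from a common vertex, and its cost is $Kt$.

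\subsection*{Spectrum and convergence}

Let $\Psi_1=1,\Psi_2,\dots,\Psi_n$ be an orthonormal basis of $L^2(\pi)$ with $P\Psi_j=\lambda_j\Psi_j$ and $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. Put $\gamma_j=1-\lambda_j$ and $\trel=\lceil1/\gamma_2\rceil$. For $t\ge0$,
\begin{equation}\label{eq:spec}
\frac{P^t(x,y)}{\pi(y)}-1=\sum_{j\ge2}\lambda_j^t\,\Psi_j(x)\Psi_j(y).
\end{equation}
The maximum over $x,y$ of the absolute value of \eqref{eq:spec} is non-increasing in $t$, and $\tunif$ is the first time at which it is at most $1/4$. Taking $y=x$ and averaging against $\pi$ gives $1-\gamma_2\tunif\le\lambda_2^{\tunif}\le1/4$. Hence $\trel\le2\tunif$.

\subsection*{Energy}

For $f:V\to\mathbb R$, let
\begin{equation}\label{eq:energy}
\cD(f)=\sum_{\{u,v\}\in E}(f(u)-f(v))^2=4m\ip{f}{(I-P)f}=4m\sum_{j\ge2}\gamma_j\ip{f}{\Psi_j}^2 .
\end{equation}
If a path of length $\ell$ joins $u$ to $v$, then by Cauchy--Schwarz
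\begin{equation}\label{eq:path}
(f(u)-f(v))^2\le\ell\,\cD(f).
\end{equation}

\section{Intersections and eigenvalues}\label{sec:inter}

Fix $t\ge1$ and write $\overline f(X)=\frac1t\sum_{s=t}^{2t-1}f(X_s)$. Since $\EE_\pi[\Psi_j(X_r)\Psi_k(X_s)]=\lambda_j^{|r-s|}\ind_{\{j=k\}}$, we have, for $j,k\ge2$,
\begin{equation}\label{eq:orth}
\EE_\pi\big[\overline{\Psi_j}(X)\,\overline{\Psi_k}(X)\big]=v_j\ind_{\{j=k\}},
\qquad\text{where}\quad
0\le v_j\le\frac1t\sum_{s\in\mathbb Z}\lambda_j^{|s|}\le\frac2{t\gamma_j}.
\end{equation}
We will use the spectral sums
\[
Q=\sum_{j\ge2}\frac1{\gamma_j^2}\qquad\text{and}\qquad H(x)=\sum_{j\ge2}\frac{\Psi_j(x)^2}{\gamma_j}.
\]

\begin{proposition}\label{prop:var}
For all $x,y\in V$ and $t\ge\tunif$,
\[
\EE_{x,y}\left[\Big(\frac{2m\cJ_t}{t^2}-1\Big)^2\right]\le\frac{25\,Q}{4t^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:T}
We have $Q\le28\,T^2$ and $\tunif\le16\,T$.
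\end{proposition}

The geometry of $G$ enters only through the next two lemmas, which we prove first.

\begin{lemma}\label{lem:max}
For all $x\in V$, $\;H(x)\le\min\big\{2n^3,\;28\,(m/d)\sqrt{\trel}\big\}$.
\end{lemma}

\begin{lemma}\label{lem:avg}
We have $\sum_{j\ge2}1/\gamma_j\le7n\,\trel^{2/3}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The function $f=\sum_{j\ge2}\gamma_j^{-1}\Psi_j(x)\Psi_j$ has $\pi$-mean zero, $f(x)=H(x)\ge0$ and $\cD(f)=4mH(x)$. As $4mn\le2n^3$, it suffices to show that
\begin{equation}\label{eq:sup}
f(x)^2\le\min\big\{n,\;7\sqrt{\trel}/d\big\}\,\cD(f).
\end{equation}
The first bound follows from \eqref{eq:path}, because $f\le0$ somewhere.

For the second, let $h=Af$. By Jensen's inequality, $(f(x)-h(x))^2\le\cD(f)/d$. By \eqref{eq:energy}, $\cD(h)\le\cD(f)$, since the eigenvalues of $A$ lie in $[-1,1]$. As $h$ has mean zero, there is a geodesic $x=x_0,\dots,x_\ell$ with $h(x_\ell)\le0$. A vertex has at most three neighbors on it, since any two of them are at distance at most $2$. By Jensen's inequality and \eqref{eq:energy},
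\[
\sum_{i}h(x_i)^2\le\frac1d\sum_i\sum_{v\sim x_i}f(v)^2\le\frac3d\sum_{v\in V}f(v)^2\le\frac{6m}{d^2}\ip ff\le\frac{3\trel}{2d^2}\,\cD(f).
\]
Now sum the inequality $a_+^2-b_+^2\le2|a|\,|a-b|$ along the geodesic and apply Cauchy--Schwarz:
\[
h(x)_+^2\le2\Big(\sum_ih(x_i)^2\Big)^{1/2}\cD(h)^{1/2}\le\frac{\sqrt{6\trel}}{d}\,\cD(f).
\]
Thus $f(x)^2\le2h(x)_+^2+2(f(x)-h(x))^2\le2(\sqrt{6\trel}+1)\,\cD(f)/d$, which gives \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Mark each vertex independently with probability $p=\trel^{-1/3}$. Let $S$ consist of the marked vertices and one fixed vertex $o$, and let $M$ be the matrix $I-P$ with the rows and columns of $S$ deleted. It is self-adjoint with respect to $\pi$, and positive definite by \eqref{eq:energy}. By Cauchy interlacing \cite[Section~4.3]{HJ}, its $i$-th smallest eigenvalue is at most $\gamma_{i+|S|}$. Therefore
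\begin{equation}\label{eq:trace}
\sum_{j\ge2}\frac1{\gamma_j}\le(|S|-1)\,\trel+\sum_{x\notin S}M^{-1}(x,x).
\end{equation}

For each $x\in V$, fix a geodesic $x=x_0,\dots,x_\ell=o$. Let $N_x$ be the number of marked neighbors of $x$. Let $L_x$ be the least $i\ge2$ such that $x_i$ is marked, with $L_x=\ell$ if there is none. These two variables are independent, because $x_2,\dots,x_\ell$ are not neighbors of $x$. Moreover,
\begin{equation}\label{eq:NL}
\EE L_x\le1+\frac1p,\qquad\EE\frac1{N_x+1}=\int_0^1(1-p+pz)^{\deg(x)}\,dz\le\frac1{p\deg(x)}.
\end{equation}

If $x\notin S$, let $f$ be the column $M^{-1}(\cdot,x)$, extended by zero on $S$. By \eqref{eq:energy}, $\cD(f)=2\deg(x)f(x)$. The edges from $x$ to its marked neighbors give $N_xf(x)^2\le\cD(f)$, and \eqref{eq:path} gives $f(x)^2\le L_x\cD(f)$. Adding these two inequalities yields
\[
M^{-1}(x,x)=f(x)\le2\deg(x)\,\frac{L_x+1}{N_x+1}.
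\]
The right-hand side is defined whether or not $x\in S$, and by \eqref{eq:NL} its mean is at most $6/p^2$. Taking expectations in \eqref{eq:trace},
\[
\sum_{j\ge2}\frac1{\gamma_j}\le pn\,\trel+\frac{6n}{p^2}=7n\,\trel^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
At time zero, \eqref{eq:spec} says that $2m\,\ind_{\{u=v\}}/\deg(u)=1+\sum_{j\ge2}\Psi_j(u)\Psi_j(v)$. Put $u=X_r$ and $v=Y_s$, and average over $r$ and $s$:
\[
\frac{2m\cJ_t}{t^2}-1=\sum_{j\ge2}\overline{\Psi_j}(X)\,\overline{\Psi_j}(Y).
\]
For independent stationary walks, \eqref{eq:orth} shows that the right-hand side has second moment $\sum_{j\ge2}v_j^2\le4Q/t^2$. It depends only on the walks from time $t$ on, and under $\PP_{x,y}$ the law of $(X_t,Y_t)$ is at most $(5/4)^2\,\pi\otimes\pi$. The Markov property completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
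We have $Q\le\trel\sum_{j\ge2}1/\gamma_j=\trel\sum_x\pi(x)H(x)$. This is at most $28T_1^2$ by Lemma~\ref{lem:max} and at most $7T_2^2$ by Lemma~\ref{lem:avg}.

For every integer $a\ge1$ we have $\lambda_j^t\le e^{-t\gamma_j}\le a!/(t\gamma_j)^a$. Hence, by \eqref{eq:spec} and Cauchy--Schwarz,
\[
\Big|\frac{P^t(x,y)}{\pi(y)}-1\Big|\le\frac{a!\,\trel^{a-1}}{t^a}\,\max_zH(z).
\]
By Lemma~\ref{lem:max}, the choice $a=2$ bounds this by $56(T_1/t)^2$, and the choice $a=6$ bounds it by $1440(T_2/t)^6$. When $t\ge15T$, one of the two is at most $1/4$. Since $T\ge1$, we get $\tunif\le\lceil15T\rceil\le16T$.
\end{proof}

\begin{remark}
For $t=\lceil20T\rceil$, the two propositions give $\PP_{x,y}(\cJ_t=0)\le1/2$ for all $x,y$. By repeated trials, the two trajectories intersect within expected time $O(T)$. This contains the bound on intersection times in \cite[Remark~1]{BOP}.
\end{remark}

\begin{remark}
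For $0<\delta\le1$, interlacing also shows that at most $|S|-1+\delta\tr M^{-1}$ of the numbers $\gamma_2,\dots,\gamma_n$ lie in $[0,\delta]$. With $p=\delta^{1/3}$, this bound has mean at most $7n\delta^{1/3}$. So the proof of Lemma~\ref{lem:avg} also recovers the eigenvalue estimate of \cite[Theorem~1.1]{LO}.
\end{remark}

\section{Estimating the numbers of edges and vertices}

\subsection{Accuracy of the estimators}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w(u)=2m/(n\deg(u))$, and put $Z=2m\cJ_t/t^2$ and $W=\overline w(X)$. When $Z>0$, definition \eqref{eq:est} reads
\[
\widehat m_t/m=1/Z,\qquad\widehat n_t/n=W/Z .
\]
By Proposition~\ref{prop:T}, $t\ge\tunif$. By Propositions~\ref{prop:var} and~\ref{prop:T} and Markov's inequality,
\[
\PP_x(|Z-1|>\eta/3)\le\frac{9}{\eta^2}\cdot\frac{175\,T^2}{t^2}\le\frac\eps2 .
\]
As $|Z-1|\le\eta/3$ implies $|1/Z-1|\le\eta$, this proves the first assertion.

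If $G$ is regular, then $W=1$. In general $w$ has $\pi$-mean $1$, so $\ip ww\le\max w=2m/(nd)$. For every $t\ge\tunif$, \eqref{eq:orth} gives
\begin{equation}\label{eq:W}
\EE_x\big[(W-1)^2\big]\le\frac54\sum_{j\ge2}v_j\ip{w}{\Psi_j}^2\le\frac{5\,\trel\,m}{t\,nd}.
\end{equation}
Under either additional hypothesis, therefore, $\PP_x(|W-1|>\eta/3)\le\eps/2$. When $Z$ and $W$ are both within $\eta/3$ of $1$, we have $|W/Z-1|\le(2\eta/3)/(2/3)=\eta$.
\end{proof}

Inequality \eqref{eq:W} also shows that an estimate of $m$ from any source can be converted into an estimate of $n$ in $O(\tunif m/n)$ further steps.

\subsection{Lower bounds with a prescribed relaxation time}\label{sec:lower}

We say that an estimator \emph{succeeds} when its relative error is at most $1/2$.

\begin{proposition}\label{prop:lower}
For each $\eps\in(0,1)$ there are $\delta,k_0,C>0$ with the following property. Let $q\ge3$, $\ell\ge1$ and $k\ge k_0$ be integers, with $k$ even. Consider an estimator of $m$, or of $n$, with cost
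\[
Kt\le\delta\,(q^2+\ell)\,\ell\sqrt k .
\]
Then there is a connected graph, $3$-regular if $q=3$, with
\[
k(q+\ell)\le n\le Ck(q+\ell)\qquad\text{and}\qquad\trel\asymp(q^2+\ell)\,\ell,
\]
on which the estimator succeeds with probability at most $\eps$ when the starting vertex is drawn from $\pi$.
\end{proposition}

Fix $\eps$. The choice $q=3$ gives $\trel\asymp\ell^2$ and a lower bound of order $T_1$. The choice $q=3\ell$ gives $\trel\asymp\ell^3$ and a lower bound of order $T_2$. As $k$ and $\ell$ vary, this covers every order of relaxation time up to $n^2$ in the first case and up to $n^3$ in the second. For $\eps=1/20$, Markov's inequality shows that the starting vertices from which the estimator fails with probability at least $1/4$ have $\pi$-measure greater than $9/10$.

As in \cite{BOP}, we need the expansion of random cubic graphs. Give each of $k$ vertices three half-edges and pair the half-edges uniformly at random. The resulting multigraph $F$ is simple with probability tending to $e^{-2}$, and is then a uniform cubic graph \cite{Bol}. The second adjacency eigenvalue of a uniform cubic graph is at most $2.9$ with probability tending to $1$ \cite{Fri}. So, for large even $k$, with probability at least $1/8$,
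\begin{equation}\label{eq:expander}
\min_{c\in\mathbb R}\sum_i(g_i-c)^2\le10\sum_{\{i,j\}\in E(F)}(g_i-g_j)^2\qquad\text{for all }g\in\mathbb R^k .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The graphs.} A \emph{diamond} is a $4$-clique with one edge removed; the endpoints of that edge are its tips. An \emph{arm} is a chain of $\ell$ diamonds, joined tip to tip by single edges. A \emph{cell} consists of a $q$-clique and three arms. One end of each arm is joined by an edge to its own vertex of the clique, called its \emph{base}. The other end is its \emph{port}.

Let $G_k$ consist of $k$ cells and a uniformly random perfect matching of their $3k$ ports. Call the matching edges \emph{links}. This graph is simple, and $3$-regular if $q=3$. It has $k(q+12\ell)$ vertices and $k\mu$ edges, where $\mu=\binom q2+18\ell+\frac32\ge(q^2+\ell)/3$. Contracting the cells gives $F$.

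\emph{Relaxation time.} Suppose that \eqref{eq:expander} holds. Given $f$, let $g_i$ be its value at a fixed vertex of the $i$-th cell, and let $c$ be the average of the $g_i$. A cell has diameter $O(\ell)$ and degree sum $2\mu$. Apply \eqref{eq:path} inside each cell, then \eqref{eq:expander}, and then \eqref{eq:path} inside each pair of linked cells:
\[
\sum_u\deg(u)(f(u)-c)^2\lesssim\mu\ell\,\cD(f)+\mu\sum_i(g_i-c)^2\lesssim\mu\ell\,\cD(f).
\]
So $\trel\lesssim\mu\ell$. Conversely, let $\rho$ be the distance to one of the cliques. The function $f=(1-\rho/\ell)_+$ is supported in one cell, with $\cD(f)\lesssim1/\ell$ and $\sum_u\deg(u)f(u)^2\gtrsim\mu$. So $\trel\gtrsim\mu\ell$.

\emph{The walks cross few links.} We no longer assume \eqref{eq:expander}. Let $U$ be the number of arms that some walk traverses from base to port. A link is first crossed either from the starting cell, or from a port that has been reached by such a traversal. Hence at most $3+U$ distinct links are crossed.

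From a base $b$, the walk enters the arm with probability $1/(2\deg(b))$. It then reaches the port before $b$ with probability $1/(2\ell)$, since the diamonds and the joining edges form $2\ell$ unit resistances in series. Given the matching, each walk is stationary. Therefore
\[
\EE U\le Kt\sum_{b}\frac{\pi(b)}{4\ell\deg(b)}=\frac{3Kt}{8\mu\ell}\le2\delta\sqrt k .
\]
Take $\delta<1$ and $k_0\ge9/\delta$, and put $s=\sqrt{\delta k}\ge3$. Except with probability $2\sqrt\delta$, at most $2s$ distinct links are crossed.

\emph{Comparison with a tree.} Run the walks one after another, and reveal each link when it is first crossed. For $i\le2s\le k$, the $i$-th link revealed ends at a uniform choice among $3k-2i+1\ge k$ ports, of which at most $3i$ lie in cells already visited. The probability that one of these links leads to a visited cell is thus at most $12s^2/k=12\delta$. As long as each new link leads to a new cell, the walks can be coupled with walks on the infinite $3$-regular tree of cells so that the profiles agree. The law of the profile is therefore within total variation distance $2\sqrt\delta+12\delta\le14\sqrt\delta$ of a law $\nu$ that does not depend on $k$.

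The same holds with $4^jk$ in place of $k$, for $0\le j<J$. The sets of outputs that count as a success for these $J$ sizes are disjoint, so one of them has probability at most $1/J$ under $\nu$. For that size, the success probability conditional on \eqref{eq:expander} is at most $8(1/J+14\sqrt\delta)$. Choose $J$ and $\delta$ so that this is at most $\eps$. Some realization satisfying \eqref{eq:expander} then has the required properties.
\end{proof}

\subsection{A lower bound for the number of vertices}\label{sec:lower-n}

The extra time needed for $n$ is visible on the example of \cite[Section~5.3]{BOP}. Let $B_{k,L}$ be a $k$-clique with a pendant path of length $L$ at each vertex.

\begin{proposition}\label{prop:lower-n}
Let $k>\ell\ge1$. The graphs $B_{k,\ell}$ and $B_{k,7\ell}$ both satisfy $\trel\,m/n\lesssim k\ell$. Started in the clique, an estimator of $n$ with cost $Kt\le k\ell$ fails on one of them with probability at least $1/4$.
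\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower-n}]
In both graphs $m/n\lesssim k/\ell$. Given $f$, let $g_1,\dots,g_k$ be its values on the clique and $c$ their average, so that $k\sum_i(g_i-c)^2=\sum_{i<j}(g_i-g_j)^2\le\cD(f)$. Applying \eqref{eq:path} inside each path,
\[
\sum_u\deg(u)(f(u)-c)^2\lesssim\ell^2\,\cD(f)+k\sum_i(g_i-c)^2\lesssim\ell^2\,\cD(f).
\]
Hence $\trel\lesssim\ell^2$, which proves the first claim.

Walks on the two graphs can be coupled to have the same profile until one of them reaches distance $\ell$ from the clique. By gambler's ruin, each visit to the clique starts an excursion to that distance with probability $1/(2k\ell)$. So the profiles agree with probability at least $1/2$. The two values of $n$ differ by a factor of at least $4$, so no output succeeds on both graphs. The two success probabilities therefore add up to at most $3/2$.
\end{proof}

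\begin{remark}
In \cite{BOP} this example is discussed in terms of $\tunif m/n$. The form $\trel m/n$ is the accurate one. For $\ell=1$, Theorem~\ref{thm:main} estimates $n$ in $O(k)$ steps, whereas $P^t(x,x)\ge2^{-t}$ forces $\tunif m/n\gtrsim k\log k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BOP} A.~Ben-Hamou, R.~I. Oliveira and Y.~Peres. Estimating graph parameters with random walks. \emph{Math. Stat. Learn.} 1 (2018), 375--399. arXiv:1709.00869.

\bibitem{Ben} I.~Benjamini. A spectral criterion for recurrence of local limits. arXiv:2612.18293, 2026.

\bibitem{Bol} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1 (1980), 311--316.

\bibitem{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008), no.~910.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.

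\bibitem{KMV} V.~Kanade, F.~Mallmann-Trenn and V.~Verdugo. How large is your graph? arXiv:1702.03959, 2017.

\bibitem{KLSC} L.~Katzir, E.~Liberty, O.~Somekh and I.~A. Cosma. Estimating sizes of social networks via biased sampling. \emph{Internet Math.} 10 (2014), 335--359.

\bibitem{LO} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. \emph{Int. Math. Res. Not.}, doi:10.1093/imrn/rnx082. arXiv:1211.0589.

\bibitem{OP} R.~I. Oliveira and Y.~Peres. Random walks on graphs: new bounds on hitting, meeting, coalescing and returning. arXiv:1807.06858, 2018.

\bibitem{PSSS} Y.~Peres, T.~Sauerwald, P.~Sousi and A.~Stauffer. Intersection and mixing times for reversible chains. \emph{Electron. J. Probab.} 22 (2017), paper no.~12. arXiv:1412.8458.

\bibitem{Sob} F.~Sobieczky. An interlacing technique for spectra of random walks and its application to finite percolation clusters. arXiv:math/0504518, 2005.

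\end{thebibliography}

\end{document}
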